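# Mutual Information from Moments: The Optimal Rate and the Exact Range of Validity

Claude

*Autonomous unpublished manuscript*

***Abstract*—Alghamdi and Calmon expressed the mutual information $I(X;Y)$ as a limit of functionals $I_n$ of the first $2n$ conditional moments of $Y$. They assumed a moment generating function and gave no rate. We prove that $|I_n(X;Y)-I(X;Y)|$ is at most an absolute constant times the conditional entropy that $Y$ gains from Gaussian noise of standard deviation $1/\Lambda_n$, where $\Lambda_n$ is the $n$-th partial sum of Carleman's series. For every prescribed growth of the moments, the resulting rates are optimal among all functions of the same moments. We also characterize the laws of $Y$ for which the limit formula holds, and disprove the unrestricted form of the conjecture that its two limits commute.**

## I. Introduction

Moments are among the easiest statistics to estimate, so it is natural to ask how accurately they determine mutual information. Alghamdi and Calmon [1] approached this question through the I-MMSE relation [4]. Let $\mathrm{pmmse}_n(R,t)$ be the least mean-squared error in estimating $R$ by a polynomial of degree at most $n$ in $\sqrt tR+N$, where $N$ is standard normal. With $Y_x$ distributed as $Y$ given $X=x$, they defined

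$$I_n(X;Y|\gamma):=\frac12\int_0^\gamma \Big(\mathrm{pmmse}_n(Y,t)-\mathbb E_X\,\mathrm{pmmse}_n(Y_X,t)\Big)\,dt \tag{1}$$

and $I_n(X;Y):=\lim_{\gamma\to\infty}I_n(X;Y|\gamma)$. These quantities depend only on $P_X$ and the first $2n$ moments of each $Y_x$. Their main result [1, Theorem 4] is

$$I(X;Y)=\lim_{\gamma\to\infty}\lim_{n\to\infty}I_n(X;Y|\gamma) \tag{2}$$

for finitely supported $X$ and continuous $Y$ with an everywhere finite moment generating function (MGF). They conjectured that the limits commute.

The strongest subsequent result known to us is in [2]. It gives $I_n(X;Y)\to I(X;Y)$ when the MGF is finite near the origin and $h(Y)>-\infty$, with analogues for vectors and for pairs of continuous variables. The arXiv version of [2] notes that Carleman's condition on the input might not suffice. Rates for the polynomial MMSE (PMMSE) appear in [2], [3], but only at a fixed signal-to-noise ratio and for compactly supported, symmetric, unimodal inputs. They give no rate for $I_n$. Other moment-based approximations of divergences are developed in [5], and recovery of Gaussian mixtures from moments is studied in [6].

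We replace (2) by an inequality valid for each $n$. Set

$$\Lambda_n:=\sum_{k=1}^n\big(\mathbb E(Y-\mathbb EY)^{2k}\big)^{-1/(2k)}. \tag{3}$$

For arbitrary $X$, assuming only that $\mathbb EY^{2n}<\infty$ and $h(Y|X)>-\infty$, we prove

$$\big|I_n(X;Y)-I(X;Y)\big|\le C\,\big[h(Y+N/\Lambda_n\,|\,X)-h(Y|X)\big] \tag{4}$$

with an absolute constant $C$. Under finite conditional Fisher information, the error is $O(\Lambda_n^{-2})$. This is $O(n^{-2})$ for bounded $Y$, $O(n^{-1})$ for sub-Gaussian $Y$, and $O(\log^{-2}n)$ under the tail assumption of [2]. We show that no function of the same moments has a better worst-case order.

We also prove that (2) holds for every $X$ if and only if all Gaussian perturbations of $Y$ are determined by their moments. Finally, we give a pair that satisfies every assumption of [1] and has $I_n(X;Y)\to\infty$.

Several ingredients come from earlier work. Lemma 1 adapts Bang's proof of the Denjoy–Carleman theorem [7], [8]. Koehler and Wu [9] have already used a quantitative Denjoy–Carleman theorem to approximate band-limited functions by polynomials. Regularizing the score of a Gaussian mixture is a device from empirical Bayes theory [10], and logarithmic Sobolev inequalities were used to bound information by Fisher information in [11]. Our main additional step is to perturb the channel output by band-limited noise. The approximation error is then bounded by a loss of Fisher information, which integrates exactly to a difference of entropies.

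Section II fixes notation and collects classical facts. Section III bounds the gap between the PMMSE and the MMSE. Section IV treats mutual information, and Section V proves optimality among moment-based estimators. The longer proofs are in the appendices.

## II. Preliminaries

### A. Notation and Assumptions

The variable $X$ takes values in any measurable space. The variable $Y$ is real and nonconstant, and $N\sim\mathcal N(0,1)$ is independent of all other variables. The density of $N$ is $\varphi$. We write $\|R\|_r=(\mathbb E|R|^r)^{1/r}$ and $\|R\|=\|R\|_2$. Logarithms are natural, and $h(R)=-\infty$ if $R$ has no density. Unless stated otherwise, $c$ and $C$ are positive absolute constants that may change from line to line.

Let $\mathcal P_n$ be the polynomials of degree at most $n$. Let $\mathcal B_\lambda$ be the entire functions of exponential type at most $\lambda$ that are real and bounded on $\mathbb R$. This class contains the convolution of any bounded real function with a real integrable kernel whose Fourier transform is supported in $[-\lambda,\lambda]$. Its members satisfy Bernstein's inequality $\|q'\|_\infty\le\lambda\|q\|_\infty$ on $\mathbb R$ [12].

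### B. The I-MMSE Relation

For $R$ of finite variance and $s>0$, let $\rho_{R,s}$ be the score (the logarithmic derivative of the density) of $Z=R+\sqrt sN$. Set $J(R,s):=\|\rho_{R,s}(Z)\|^2$. We use the following standard facts [4], [13].

- **(F1)** If $A$ and $B$ are independent and $A$ has a square-integrable score $\rho_A$, then the score of $A+B$, evaluated at $A+B$, is $\mathbb E[\rho_A(A)|A+B]$. The quantity $J(R,s)$ is nonincreasing in $s$, is convex in the law of $R$, and lies between $1/(\mathrm{Var}R+s)$ and $1/s$.
- **(F2)** We have $\mathbb E[R|Z]=Z+s\rho_{R,s}(Z)$ and $\mathrm{mmse}(R,1/s)=s-s^2J(R,s)$.
- **(F3)** In de Bruijn's form, the I-MMSE relation reads $h(R+\sqrt bN)-h(R+\sqrt aN)=\frac12\int_a^bJ(R,s)\,ds$ for $0\le a<b$. Both sides may be infinite when $a=0$.

Put $\bar J(s):=\mathbb E_XJ(Y_X,s)$ and

$$\omega(\delta):=h(Y+\delta N|X)-h(Y|X)=\frac12\int_0^{\delta^2}\bar J(s)\,ds. \tag{5}$$

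If $h(Y|X)>-\infty$, then $\omega(\delta)\to0$ as $\delta\to0$. Monotonicity of $\bar J$ gives

$$\delta^2\bar J(\delta^2)\le2\omega(\delta),\qquad \omega(A\delta)\le A^2\omega(\delta)\quad(A\ge1). \tag{6}$$

### C. The Moment Problem

A law on $\mathbb R$ with finite moments is *determinate* if no other law on $\mathbb R$ has the same moments. For $Z$ with finite moments and infinite support, let $K_Z(z)$ be the supremum of $|q(z)|$ over complex polynomials with $\|q(Z)\|\le1$. The following results are classical [14].

- **(M1)** If $Z$ is determinate, then $K_Z(i)=\infty$ and polynomials are dense in $L^2(P_Z)$.
- **(M2)** If $Z$ is indeterminate, then $K_Z(z)\le C_Ze^{|z|}$ on $\mathbb C$ for some $C_Z<\infty$.
- **(M3)** Carleman's condition $\sum_k\|Z\|_{2k}^{-1}=\infty$ implies determinacy.

## III. Polynomial MMSE

### A. Geometric Interpretation

Let $n\ge1$, $\mathbb ER^{2n}<\infty$, and $Z=R+\sqrt sN$. By integration by parts, the projection of $\rho_{R,s}$ onto $\mathcal P_n$ in $L^2(P_Z)$ has squared norm

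$$J_n(R,s)=\sup_{0\ne q\in\mathcal P_n}\frac{(\mathbb Eq'(Z))^2}{\mathbb Eq(Z)^2}. \tag{7}$$

Thus $d_n(R,s):=J(R,s)-J_n(R,s)$ is the squared distance from the score to $\mathcal P_n$. It is nonincreasing in $n$, and (F2) gives

$$s^2d_n(R,s)=\mathrm{pmmse}_n(R,1/s)-\mathrm{mmse}(R,1/s)\le \mathrm{Var}R. \tag{8}$$

Our central estimate bounds this gap, integrated over all signal-to-noise ratios.

**Theorem 1.** *There is an absolute constant $C$ such that, for every $n\ge1$ and every $(X,Y)$ with $\mathbb EY^{2n}<\infty$,*

$$\int_0^\infty\mathbb E_X\big[\mathrm{pmmse}_n(Y_X,t)-\mathrm{mmse}(Y_X,t)\big]dt=\int_0^\infty\mathbb E_Xd_n(Y_X,s)\,ds\le C\,\omega(1/\Lambda_n). \tag{9}$$

At a single signal-to-noise ratio, convergence has an exact criterion.

**Proposition 1.** *Let $R$ have finite moments of all orders, and let $s>0$. Then $d_n(R,s)\to0$ if and only if $R+\sqrt sN$ is determinate.*

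The proofs are in Appendices A and B. Necessity in Proposition 1 rests on the fact that the score of a non-Gaussian channel output is not entire. The polynomial case of this fact is in [3], and a related statement is [15, Lemma B.3].

### B. From PMMSE to Mutual Information

The integrand in (1) is nonnegative, because a polynomial estimator can only improve when its coefficients may depend on $X$. Replacing each PMMSE in (1) by the MMSE yields $I(X;Y+\gamma^{-1/2}N)$, by the I-MMSE relation. Therefore

$$I_n(X;Y|\gamma)=I(X;Y+\gamma^{-1/2}N)+\frac12\int_{1/\gamma}^\infty\big(d_n(Y,s)-\mathbb E_Xd_n(Y_X,s)\big)\,ds. \tag{10}$$

Data processing, weak lower semicontinuity of relative entropy, and Fatou's lemma give

$$\lim_{\gamma\to\infty}I(X;Y+\gamma^{-1/2}N)=I(X;Y)\in[0,\infty]. \tag{11}$$

## IV. A Formula for Mutual Information

### A. The Error at Finite Degree

The following is our main result.

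**Theorem 2.** *There is an absolute constant $C$ such that, whenever $n\ge1$, $\mathbb EY^{2n}<\infty$, and $h(Y|X)>-\infty$,*

$$|I_n(X;Y)-I(X;Y)|\le C\,\omega(1/\Lambda_n).$$

*Proof.* The hypotheses make $I(X;Y)$ and $\omega$ finite. Apply Theorem 1 to $(X,Y)$, and again with $X$ replaced by a constant. Since $J(Y,s)\le\bar J(s)$, both $\int_0^\infty\mathbb E_Xd_n(Y_X,s)\,ds$ and $\int_0^\infty d_n(Y,s)\,ds$ lie in $[0,C\omega(1/\Lambda_n)]$. Now let $\gamma\to\infty$ in (10). □

*Remark 1.* The entropy approximant $h_n$ of [2] satisfies $h_n(Y)-h(Y)=\frac12\int_0^\infty d_n(Y,s)\,ds$. For $h(Y)>-\infty$, Theorem 1 therefore also gives

$$0\le h_n(Y)-h(Y)\le C\,[h(Y+N/\Lambda_n)-h(Y)].$$

To make the rate explicit, suppose that $Y_x$ has density $p_x$. For $0<\beta\le1$, set

$$S_\beta(Y|X):=\sup_{u\neq0}|u|^{-2\beta}\,\mathbb E_X\int\Big(\sqrt{p_X(y+u)}-\sqrt{p_X(y)}\Big)^2dy.$$

In particular, $4S_1(Y|X)$ is at most the conditional Fisher information of $Y$ given $X$.

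**Corollary 1.** *If $\mathbb EY^{2n}<\infty$ and $S_\beta(Y|X)<\infty$, then*

$$|I_n(X;Y)-I(X;Y)|\le \frac C\beta\,S_\beta(Y|X)\,\Lambda_n^{-2\beta}.$$

*Proof.* Let $p$ be the density of $Y_x+\sqrt sN$, and put $A_\pm=\sqrt{p_x(z\pm\sqrt sN)}$. Then

$$p'(z)=\frac{\mathbb E[N(A_+^2-A_-^2)]}{2\sqrt s},\qquad \mathbb E(A_++A_-)^2\le4p(z).$$

By Cauchy–Schwarz, $p'(z)^2/p(z)\le s^{-1}\mathbb E[N^2(A_+-A_-)^2]$. Integrating over $z$ and $x$ gives

$$\bar J(s)\le s^{-1}S_\beta\,\mathbb E\big[N^2|2\sqrt sN|^{2\beta}\big]\le12S_\beta s^{\beta-1}.$$

Hence $\omega(\delta)\le6S_\beta\delta^{2\beta}/\beta$. In particular $h(Y|X)>-\infty$, and Theorem 2 applies. □

### B. The Range of Validity

The next theorem removes the discreteness of $X$, the continuity of $Y$, and the finiteness of $I(X;Y)$ from (2). It replaces the MGF assumption by a necessary and sufficient condition.

**Theorem 3.** *Let $Y$ have finite moments of all orders. The following are equivalent.*

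1. *The variable $Y+\sqrt sN$ is determinate for every $s>0$.*
2. *Formula (2) holds for every $X$ jointly distributed with $Y$.*
3. *Formula (2) holds for every binary function $X$ of $Y$.*

*Under these conditions, $I_n(X;Y)\to I(X;Y)$ whenever $h(Y|X)>-\infty$.*

**Corollary 2.** *The conditions of Theorem 3 hold if $Y$ satisfies Carleman's condition. They also hold if $Y\ge0$ and $\mathbb Ee^{b\sqrt Y}<\infty$ for some $b>0$. They fail for every indeterminate $Y$, and for some determinate $Y$.*

Both statements are proved in Appendix C. As an example, the Weibull law $\Pr\{Y>y\}=e^{-y^\alpha}$ is indeterminate for $\alpha<1/2$ [16]. So (2) holds for all $X$ exactly when $\alpha\ge1/2$. The results of [1] and [2] cover $\alpha>1$ and $\alpha\ge1$, respectively.

### C. The Order of the Limits

The entropy assumption in Theorem 3 cannot be dropped, even for bounded continuous $Y$. The following theorem, proved in Appendix D, disproves the conjecture of [1] in the generality in which it was posed.

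**Theorem 4.** *There is a pair with $X$ uniform on $\{0,1\}$, and with $Y_0$ and $Y_1$ having densities on $[0,1]$, such that $I_n(X;Y)\ge cn^{1/4}$ for all large $n$. For this pair, (2) gives $I(X;Y)\le\log2$, while the limits in the opposite order give $+\infty$.*

## V. The Estimator

The estimator of [1] evaluates $I_n$ at sample moments. Under the assumptions made there, it converges almost surely to $I_n(X;Y)$ as the sample size grows [1, Theorem 5]. Theorem 2 thus bounds its limiting error. We do not study its sampling fluctuations. Instead, we show that no other use of the same moments reduces the order of the limiting error.

Fix any sequence $0<M_1\le M_2\le\cdots$, a number $\beta\in(0,1]$, and $S>0$. Let $\mathcal C$ be the class of pairs with

$$\|Y-\mathbb EY\|_{2k}\le M_k\ \text{ for all }k\ge1,\qquad S_\beta(Y|X)\le S.$$

Let $\Psi$ range over all functions of $P_X$ and the first $2n$ moments of each $Y_x$.

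**Theorem 5.** *There are absolute constants $c,C,C_0>0$ with the following property. If $\Lambda=\sum_{k=1}^nM_k^{-1}$ and $C_0M_1^{-2\beta}\le S\le\Lambda^{2\beta}$, then*

$$\frac{cS}{\Lambda^{2\beta}}\le\inf_\Psi\sup_{\mathcal C}|\Psi-I(X;Y)|\le\sup_{\mathcal C}|I_n(X;Y)-I(X;Y)|\le\frac{CS}{\beta\Lambda^{2\beta}}.$$

*The lower bound holds already for uniform binary $X$.*

The proof is in Appendix E. For fixed $M$, $\beta$, and $S\ge C_0M^{-2\beta}$, the theorem gives the following orders as $n\to\infty$.

| Tails of $Y$ | $M_k$ | Optimal error, attained by $I_n$ |
|---|---|---|
| bounded | $M$ | $n^{-2\beta}$ |
| sub-Gaussian | $M\sqrt k$ | $n^{-\beta}$ |
| sub-exponential | $Mk$ | $(\log n)^{-2\beta}$ |

## Appendix A: Proof of Theorem 1

The equality in (9) follows from (8) with $t=1/s$. Both sides of the inequality are invariant under injective affine maps of $Y$, so we assume $\mathbb EY=0$ and $\mathbb EY^2=1$. Write $\Lambda=\Lambda_n\ge1$ and $D(s)=\mathbb E_Xd_n(Y_X,s)$.

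### A. From Band-Limited Functions to Polynomials

**Lemma 1.** *Let $0<\mathbb EZ^{2n}<\infty$, $\tau=\|Z\|$, and $L=\sum_{k=1}^n\|Z\|_{2k}^{-1}$. For $|\xi|\le L/24$, the distance in complex $L^2(P_Z)$ from $ze^{i\xi z}$ to $\mathcal P_n$ is at most $4\tau2^{-\tau L/6}$.*

*Proof.* Set $m_k=\|Z^k\|$ and $a_k=m_{k-1}/m_k$. By Cauchy–Schwarz, $1/\tau=a_1\ge\cdots\ge a_n$. Carleman's inequality for geometric means gives

$$L=\sum_{k=1}^n(a_1\cdots a_k)^{1/k}\le3\sum_{k=1}^na_k.$$

Let $\Pi$ be the projection onto $\mathcal P_n$, and let $F(\xi)=(1-\Pi)e^{i\xi Z}$. This is an $L^2$-valued $C^n$ function. For $0\le k\le n$, it satisfies $F^{(k)}(0)=0$ and $\|F^{(k)}(\xi)\|\le m_k$. For $0\le j\le n$, define

$$\xi_j=\frac14\sum_{k=j+1}^na_k,\qquad B_j=\max_{0\le k\le n}\ \sup_{0\le\xi\le\xi_j}\frac{\|F^{(k)}(\xi)\|}{2^km_k}.$$

We prove $B_j\le2^{-j}$ by downward induction, starting from $B_n=0$. Assume it for some $j\ge1$. In $B_{j-1}$, each term with $k\ge j$ is at most $2^{-j}$. For $k<j$, integrate $F^{(k+1)}$ from $\xi_j$, over a length at most $a_j/4$. This bounds the $k$-th term by

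$$B_j+\frac{a_j}4\cdot\frac{2m_{k+1}}{m_k}B_{j-1}\le2^{-j}+\frac12B_{j-1},$$

because $a_j\le a_{k+1}$. Hence $B_{j-1}\le2^{1-j}$, completing the induction.

Take $j=\lfloor\tau L/6\rfloor$, which is at most $n$. Then $\sum_{k\le j}a_k\le j/\tau\le L/6$, so $\xi_j\ge L/24$. For $0\le\xi\le L/24$, we obtain $\|F'(\xi)\|\le2\tau2^{-j}\le4\tau2^{-\tau L/6}$. Complex conjugation handles negative $\xi$. □

**Lemma 2.** *For $s>0$, let $\lambda_s=\frac1{96}\min(\Lambda,\sqrt{\Lambda/s})$. There is a function $\eta_s\ge0$ with $\mathbb E\eta_s(X)\le Ce^{-c\sqrt\Lambda}$ such that, for almost every $x$ and all $q\in\mathcal B_{\lambda_s}$,*

$$d_n(Y_x,s)\le2\big\|(\rho_{Y_x,s}-q)(Y_x+\sqrt sN)\big\|^2+2\|q\|_\infty^2\,\eta_s(x). \tag{12}$$

*Proof.* Let $Z=Y+\sqrt sN$, with $\tau$ and $L$ as in Lemma 1. Since $(2k-1)!!\le k^k$,

$$\|Z\|_{2k}\le2\max(\|Y\|_{2k},\sqrt{sk}).$$

Let $l$ be the largest $k\le n$ with $\|Y\|_{2k}\le\sqrt{sk}$, or $0$ if there is none. The maximum above is at most $\sqrt{sl}$ for $k\le l$, and equals $\|Y\|_{2k}$ for $k>l$. As every $\|Y\|_{2k}\ge1$, we get

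$$2L\ge\sqrt{l/s}+\max(\Lambda-l,0).$$

The cases $l\le\Lambda/2$ and $l>\Lambda/2$ both give $L\ge24\lambda_s$. Since $\tau=\sqrt{1+s}$, we also get $\tau L\ge\sqrt\Lambda/4$.

Write $\lambda=\lambda_s$. Let $e_x(\xi)$ be the distance from $ze^{i\xi z}$ to $\mathcal P_n$ in $L^2(P_{Z|X=x})$, and set

$$\eta_s(x)=2\lambda\int_{-\lambda}^\lambda e_x(\xi)^2\,d\xi.$$

The unconditionally best polynomial is a competitor for every $x$. Lemma 1 therefore yields

$$\mathbb E\eta_s(X)\le64\lambda^2\tau^22^{-\tau L/3}\le(\tau L)^22^{-\tau L/3}\le Ce^{-c\sqrt\Lambda}.$$

Now take $q\in\mathcal B_\lambda$ with $\|q\|_\infty=1$, and let $r(z)=(q(z)-q(0))/z$. By Bernstein's inequality, $|r(z)|\le\min(\lambda,2/|z|)$ on $\mathbb R$, so $\int r^2\le8\lambda$. The Paley–Wiener theorem [12], applied to $r$, gives

$$q(z)=q(0)+\int_{-\lambda}^\lambda b(\xi)\,ze^{i\xi z}\,d\xi,\qquad\int|b|^2\le\frac{8\lambda}{2\pi}\le2\lambda.$$

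By the Minkowski and Cauchy–Schwarz inequalities, the squared distance from $q$ to $\mathcal P_n$ in $L^2(P_{Z|X=x})$ is at most $\eta_s(x)$. Scaling $q$ and applying the triangle inequality proves (12). □

### B. Band-Limited Approximations of the Score

We need two approximations, one for weak noise and one for strong noise.

**Lemma 3.** *There is a finite-variance random variable $W$ with the following properties. Let $R$ have finite variance, let $R,N,W$ be independent, let $s,\delta>0$, and put $Z=R+\sqrt sN$.*

*(a) Some $q\in\mathcal B_{1/\delta}$ satisfies $\|q\|_\infty\le C/\delta$ and*

$$\|(\rho_{R,s}-q)(Z)\|^2\le J(R,s)-J(R+\delta W,s).$$

*(b) We have $0\le h(Z+\delta W)-h(Z)\le C\delta^2J(R,s)$.*

*Proof.* Write $\operatorname{sinc}u=(\sin u)/u$. Let $w_0$ be the density proportional to $\operatorname{sinc}^4(u/4)$, and let $W$ have density $w=w_0*\varphi$. The Fourier transform of $w$ is supported in $[-1,1]$. We have $w_0(u)\le C(1+|u|)^{-4}$ and $\int_{u-1}^{u+1}w_0\ge c(1+|u|)^{-4}$. Consequently

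$$c(1+|u|)^{-4}\le w(u)\le C(1+|u|)^{-4},\qquad|w'(u)|\le Cw(u). \tag{13}$$

(a) Let $\rho=\rho_{R,s}$, and let $\tilde\rho$ be the score of $\tilde Z=Z+\delta W$. Fact (F1) with $A=\delta W$ gives $|\tilde\rho|\le C/\delta$. So $q(z):=\mathbb E\tilde\rho(z+\delta W)$ lies in $\mathcal B_{1/\delta}$ and has the stated bound. Fact (F1) with $A=Z$ gives

$$\|\rho(Z)-\tilde\rho(\tilde Z)\|^2=J(R,s)-J(R+\delta W,s).$$

Since $\rho(Z)-q(Z)=\mathbb E[\rho(Z)-\tilde\rho(\tilde Z)\,|\,Z]$, Jensen's inequality proves (a).

(b) Write $W=\Gamma(G)$, where $G$ is standard normal and $\Gamma$ is increasing and odd. Then $\Gamma'=\varphi/(w\circ\Gamma)$. For $v\ge0$, the Mills ratio bound and (13) give

$$\varphi(v)\le(1+v)\Pr\{W>\Gamma(v)\}\le C(1+v)(1+\Gamma(v))\,w(\Gamma(v)).$$

Thus $\Gamma'(G)\le C(1+|G|)(1+|W|)$. As $\mathbb E|W|^{5/2}<\infty$, Hölder's inequality gives $\mathbb E\Gamma'(G)^2<\infty$.

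Gross's inequality [17] states that, for positive bounded $C^1$ functions $f$,

$$\mathbb E[f(G)\log f(G)]-\mathbb Ef(G)\log\mathbb Ef(G)\le\tfrac12\mathbb E\big[f'(G)^2/f(G)\big].$$

Apply it to $f(v)=p(z-\delta\Gamma(v))$, where $p$ is the density of $Z$, and integrate over $z$. Fubini's theorem applies because $p\log p$ is integrable. The left side becomes $h(Z+\delta W)-h(Z)$, which is nonnegative. The right side becomes $\frac12\delta^2J(R,s)\,\mathbb E\Gamma'(G)^2$. □

**Lemma 4.** *Suppose $\Lambda\ge2$. Let $R$ have finite variance, and put $U=R+N$. Some $q\in\mathcal B_{\sqrt\Lambda/96}$ satisfies $\|q\|_\infty^2\le C\log\Lambda$ and*

$$\|(\rho_{R,1}-q)(U)\|^2\le C\Lambda^{-3}+C\Lambda^{-4}\|U\|.$$

*Proof.* Let $p$ be the density of $U$. Set $\varepsilon=\Lambda^{-10}$ and $\ell=\sqrt{\log(1/\varepsilon)}\ge1$. Fix $1\le k\le5$. For $|v|\le2\ell$ we have $|\varphi^{(k)}(v)|\le C\ell^k\varphi(v)$. For $|v|>2\ell$ we have $|\varphi^{(k)}(v)|\le Ce^{-v^2/4}\le C\varepsilon$. Averaging over $R$ gives

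$$|p^{(k)}|\le C\ell^k(p+\varepsilon).$$

The $k$-th derivative of $\log(p+\varepsilon)$ is a fixed linear combination of products of ratios $p^{(j)}/(p+\varepsilon)$ whose orders sum to $k$. Hence $f:=p'/(p+\varepsilon)$ satisfies $\|f\|_\infty\le C\ell$ and $\|f^{(4)}\|_\infty\le C\ell^5$.

Fix a real Schwartz function $\chi$ whose Fourier transform is supported in $[-1,1]$ and equals $1$ near $0$. It has integral one, and all its moments of positive order vanish. With $\lambda=\sqrt\Lambda/96$, let $q=f*(\lambda\chi(\lambda\,\cdot))$. Then $q\in\mathcal B_\lambda$ and $\|q\|_\infty\le C\ell$. Taylor's formula gives

$$\|f-q\|_\infty^2\le C\ell^{10}\lambda^{-8}\le C\Lambda^{-3}.$$

Next, $\rho_{R,1}-f=\rho_{R,1}\,\varepsilon/(p+\varepsilon)$, and (F1) gives $\mathbb E\rho_{R,1}(U)^4\le\mathbb EN^4=3$. By Cauchy–Schwarz,

$$\|(\rho_{R,1}-f)(U)\|^4\le3\int\frac{p\,\varepsilon^4}{(p+\varepsilon)^4}\le3\int\min(p,\varepsilon)\le3\big(2\Lambda^{-6}+\Lambda^{-8}\|U\|^2\big).$$

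The last step splits the integral at $|u|=\Lambda^4$ and uses Chebyshev's inequality. Combining the last two displays proves the lemma. □

### C. Integration over the Noise Level

We have $J_1(R,s)=1/(\mathrm{Var}R+s)$ and $\mathbb E_X\mathrm{Var}(Y_X)\le1$. Jensen's inequality and (F1) therefore give

$$D(s)\le\min\Big(\bar J(s),\ \frac1s-\frac1{1+s}\Big),\qquad\omega(\delta)\ge\frac12\log(1+\delta^2). \tag{14}$$

If $\Lambda<96^2$, then (14) and (6) yield

$$\int_0^\infty D\le2\omega(1)+\log2\le4\omega(1)\le C\omega(1/\Lambda).$$

Assume from now on that $\Lambda\ge96^2$. Set $\delta=96/\Lambda$, so that $\delta^2\le1/\Lambda$. We split the integral into four ranges.

*Range $s\le\delta^2$.* By (5) and (14), the integral of $D$ is at most $2\omega(\delta)$.

*Range $\delta^2\le s\le1/\Lambda$.* Here $\lambda_s=1/\delta$. Lemmas 2 and 3(a) give

$$D(s)\le2\,\mathbb E_X\big[J(Y_X,s)-J(Y_X+\delta W,s)\big]+C\Lambda^2e^{-c\sqrt\Lambda}.$$

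Put $\kappa_x(s)=h(Y_x+\sqrt sN+\delta W)-h(Y_x+\sqrt sN)$. By (F3) and Lemma 3(b),

$$\int_{\delta^2}^{1/\Lambda}\big[J(Y_x,s)-J(Y_x+\delta W,s)\big]ds=2\kappa_x(\delta^2)-2\kappa_x(1/\Lambda)\le C\delta^2J(Y_x,\delta^2).$$

After averaging over $x$ and using (6), this range contributes at most $C\omega(\delta)+C\Lambda^{-2}$.

*Range $1/\Lambda\le s\le\Lambda^2$.* Here $\sqrt s\,\lambda_s=\sqrt\Lambda/96$. Apply Lemma 4 to $R=Y_x/\sqrt s$, and use $z\mapsto s^{-1/2}q(z/\sqrt s)$ in Lemma 2. The average over $x$ of $\|R+N\|$ is at most $\sqrt{1+1/s}\le\sqrt{2\Lambda}$. Hence

$$D(s)\le\frac Cs\big(\Lambda^{-3}+e^{-c\sqrt\Lambda}\log\Lambda\big)\le\frac{C}{s\Lambda^3}.$$

This range contributes at most $C\Lambda^{-3}\log\Lambda\le C\Lambda^{-2}$.

*Range $s\ge\Lambda^2$.* By (14), the contribution is at most $\Lambda^{-2}$.

Altogether, $\int_0^\infty D\le C\omega(\delta)+C\Lambda^{-2}$. Finally, $\omega(\delta)\le96^2\omega(1/\Lambda)$ by (6), and $\Lambda^{-2}\le4\omega(1/\Lambda)$ by (14). □

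## Appendix B: Proof of Proposition 1

Sufficiency follows from (M1). For necessity, suppose that $Z=R+\sqrt sN$ is indeterminate and that polynomials $q_n$ converge to $\rho_{R,s}$ in $L^2(P_Z)$. By (M2), they converge locally uniformly on $\mathbb C$ to an entire function $g$. The density $p$ of $Z$ is positive and its score is continuous, so $g=\rho_{R,s}$ on $\mathbb R$.

The formula $p(z)=(2\pi s)^{-1/2}\mathbb Ee^{-(z-R)^2/(2s)}$ extends $p$ to an entire function with

$$|p(z)|\le(2\pi s)^{-1/2}e^{(\operatorname{Im}z)^2/(2s)}.$$

The identity $p'=gp$ extends to $\mathbb C$, so $p$ has no zeros. By Hadamard's factorization theorem, $p$ is the exponential of a polynomial of degree at most two. Then $Z$ is Gaussian, hence determinate, which is a contradiction. □

## Appendix C: Proofs of Theorem 3 and Corollary 2

Convolution with a Gaussian is injective on laws and preserves equality of moments. It therefore preserves indeterminacy (see also [18, Theorem 2.23]).

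### A. Proof of Theorem 3

*1 implies 2.* Fix $s>0$ and let $Z=Y+\sqrt sN$. By (M1), there are polynomials $q_k$ with $q_k(i)=1$ and $\mathbb E|q_k(Z)|^2\le2^{-k}$. Summing over $k$ shows that $\mathbb E[|q_k(Z)|^2\,|\,X]\to0$ almost surely. By (M2), $Y_x+\sqrt sN$ is determinate for almost every $x$.

Proposition 1 and the bound (8) now give $d_n(Y,s)\to0$ and $\mathbb E_Xd_n(Y_X,s)\to0$. Both are dominated by $\mathrm{Var}(Y)/s^2$. So the integral in (10) tends to zero, and (11) gives (2).

If $h(Y|X)>-\infty$, then $d_1(Y,s)$ and $\mathbb E_Xd_1(Y_X,s)$ are integrable on $(0,\infty)$, as in the proof of Theorem 2. Dominated convergence then gives $I_n(X;Y)\to I(X;Y)$.

*2 implies 3.* This is immediate.

*3 implies 1.* Suppose that $Y+\sqrt{s_0}N$ is indeterminate. Then so is $Y+\sqrt sN$ for every $s\ge s_0$. By Proposition 1,

$$\Delta:=\frac12\int_{s_0}^\infty\lim_{n\to\infty}d_n(Y,s)\,ds>0.$$

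Bounded variables satisfy condition 1 by (M3), so $Y$ is unbounded. Take $X=\mathbf 1\{|Y|>r\}$ with $r$ large. Since $Y_0$ is bounded, $d_n(Y_0,s)\to0$. By (8),

$$P_X(1)\,d_n(Y_1,s)\le s^{-2}\,\mathbb E[Y^2;|Y|>r].$$

As (1) is nondecreasing in $\gamma$, equation (10) gives

$$\lim_{\gamma\to\infty}\lim_{n\to\infty}I_n(X;Y|\gamma)\ge\lim_{n\to\infty}I_n(X;Y|1/s_0)\ge\Delta-\frac{\mathbb E[Y^2;|Y|>r]}{2s_0}.$$

As $r\to\infty$, the right side tends to $\Delta$, whereas $I(X;Y)=H(X)\to0$. So (2) fails for large $r$. □

### B. Proof of Corollary 2

Suppose that $Y$ satisfies Carleman's condition. After normalizing $Y$, we have $\Lambda_n\to\infty$. The bound $L\ge24\lambda_s$ from the proof of Lemma 2 shows that every $Y+\sqrt sN$ satisfies Carleman's condition too.

Next suppose that $Y\ge0$ and $\mathbb Ee^{b\sqrt Y}<\infty$. Let $Z=Y+\sqrt sN$, and allow constants to depend on $s$ and on the law of $Y$. The function $f_a(z)=\cos(a\sqrt z)$ is entire in $a$ and $z$. Treating $Z\ge0$ and $Z<0$ separately gives

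$$|f_a(Z)|\le\exp\big(|\operatorname{Im}a|\sqrt Y+|a|s^{1/4}|N|^{1/2}\big).$$

Thus $a\mapsto f_a$ is holomorphic from the strip $|\operatorname{Im}a|<b/2$ into $L^2(P_Z)$. Its Taylor coefficients at $0$ are polynomials. By the identity theorem, all its values lie in the closure of the polynomials. For $a>0$, Young's inequality gives $\|f_a(Z)\|\le Ce^{Ca^{4/3}}$.

If $Z$ were indeterminate, the bound in (M2) would pass from polynomials to $f_a$ by locally uniform convergence, as in Appendix B. At $z=-a$ it would give $\cosh(a^{3/2})\le Ce^{a+Ca^{4/3}}$, which is false for large $a$.

An indeterminate $Y$ violates condition 1 by the observation at the start of this appendix.

For the last assertion, take an N-extremal solution $\mu$ of an indeterminate moment problem. Such a measure is discrete with infinitely many atoms, and deleting any one atom leaves a determinate measure [19]. Delete an atom $y_0$ that lies between two others, $y_-<y_0<y_+$, and normalize to obtain $P_Y$. Since

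$$\varphi(z-y_0)\le C\big[\varphi(z-y_-)+\varphi(z-y_+)\big]$$

with $C$ depending on the atoms, $P_Y*\varphi$ dominates a positive multiple of the indeterminate law $\mu*\varphi$. Hence $K_{Y+N}(i)<\infty$ by (M2), and $Y+N$ is indeterminate by (M1). □

## Appendix D: Proof of Theorem 4

Let $Y_1$ be uniform on $[0,1]$. Let

$$Y_0=2^{-K}+e^{-4^K}U,$$

where $\Pr\{K=j\}=2^{-j}$ for $j\ge1$, and $U$ is an independent uniform variable on $[0,1]$. Both $Y_0$ and $Y_1$ have densities on $[0,1]$. By (F2) and (8),

$$I_n(X;Y)=\frac12\int_0^\infty\big(\mathbb E_XJ_n(Y_X,s)-J_n(Y,s)\big)\,ds, \tag{15}$$

and the integrand is nonnegative.

We first bound $J_n(Y,s)$ from above. For $q\in\mathcal P_n$, let $g(y)=\mathbb Eq(y+\sqrt sN)$, which is again in $\mathcal P_n$. Then

$$\mathbb Eq'(Y+\sqrt sN)=\mathbb Eg'(Y),\qquad \mathbb Eq(Y+\sqrt sN)^2\ge\mathbb Eg(Y)^2\ge\frac12\int_0^1g^2.$$

The Markov and Nikolskii inequalities on $[0,1]$ state that $\|g'\|_\infty\le2n^2\|g\|_\infty$ and $\|g\|_\infty\le(n+1)\|g\|_{L^2[0,1]}$. Hence (7) gives $J_n(Y,s)\le32n^6$.

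We now bound $J_n(Y_0,s)$ from below, for large $n$. Choose $j$ such that $m=16^j$ satisfies $2m+1\le n\le32m$. Put $a=2^{-j}$ and $\eta=e^{-4^j/100}$. For $\eta\le s\le n^{-6}$, let $B=Y_0+\sqrt sN-a$, and take

$$q(u)=u(1-u^2)^m,\qquad q'(u)=(1-u^2)^{m-1}\big(1-(2m+1)u^2\big).$$

There are three cases.

- If $|N|\le n$ and $K=j$, then $|B|\le2n^{-2}$. So $q'(B)\ge1/2$ and $|q(B)|\le\eta+\sqrt s|N|$.
- If $|N|\le n$ and $K\ne j$, then $a/8\le|B|\le1$. So $|q(B)|+|q'(B)|\le2ne^{-(m-1)a^2/64}\le\eta$.
- If $|N|>n$, then $|q(B)|+|q'(B)|\le2n(1+\sqrt s|N|)^n\le2ne^{|N|}$. Moreover, $\mathbb E[4n^2e^{2|N|};|N|>n]\le\eta^2$.

It follows that $\mathbb Eq'(B)\ge a/4$ and $\mathbb Eq(B)^2\le2as+4\eta^2\le3as$. By (7), $J_n(Y_0,s)\ge a/(48s)$. Restricting (15) to $[\eta,n^{-6}]$ gives

$$I_n(X;Y)\ge\frac{2^{-j}}{192}\Big(\frac{4^j}{100}-6\log n\Big)-16\ge cn^{1/4}$$

for all large $n$. □

## Appendix E: Proof of Theorem 5

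Every pair in $\mathcal C$ has $\Lambda_n\ge\Lambda$, so the upper bound is Corollary 1. The middle inequality holds because $I_n$ is an admissible $\Psi$. For the lower bound, we construct two pairs in $\mathcal C$ with the same conditional moments up to order $2n$. The starting point is the product of sinc functions from the classical construction of non-quasianalytic bump functions [20, Section 1.3].

### A. A Band-Limited Density

Let $\psi(v)=\prod_{k=1}^n\operatorname{sinc}^2(6v/M_k)$. This is the characteristic function of a sum of independent uniform variables. The density $f$ of that sum is even, log-concave, and supported in $[-12\Lambda,12\Lambda]$. Log-concavity gives $f(u)^2\ge f(0)f(2u)$, and hence

$$\int\psi^2=2\pi\int f^2\ge\pi f(0)=\frac12\int\psi.$$

Let $V$ have density proportional to $\psi^2$. For $k\le n$, we have $v^{2k}\psi(v)\le(M_k/6)^{2k}$. Therefore $\mathbb EV^{2k}\le2(M_k/6)^{2k}$, and $\|V\|_{2k}\le M_k/4$.

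Let $U$ be independent of $V$, with a fixed smooth even density supported in $[-1/4,1/4]$ and of finite Fisher information. The density $p$ of $R_0=V+M_1U$ is even, smooth, and positive. It has the following properties.

- Its Fourier transform is supported in $[-24\Lambda,24\Lambda]$.
- Its Fisher information is at most $C/M_1^2$, by (F1).
- We have $\|R_0\|_{2k}\le M_k/2$ for $k\le n$.

### B. Folding onto an Interval

Write $M=M_n$ and $\kappa=\mathbb E\cos^4(R_0/M)$. Since $\cos^4\theta\ge1-2\theta^2$, we have $\kappa\ge1/2$. Let $R$ have density $\kappa^{-1}p(r)\cos^4(r/M)$, and set

$$Y=M\sin(R/M).$$

Then $Y$ is symmetric and $|Y|\le\min(|R|,M)$. The density of $R$ is at most $2p$, so $\|Y\|_{2k}\le M_k$ for every $k\ge1$.

For a smooth compactly supported $\chi$, integration by parts gives

$$\mathbb E\chi'(Y)=-\frac1\kappa\int\chi\big(M\sin\tfrac rM\big)\,p(r)\cos^2\tfrac rM\,\Big(\frac{p'(r)}{p(r)}\cos\tfrac rM-\frac3M\sin\tfrac rM\Big)dr.$$

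By Cauchy–Schwarz, $|\mathbb E\chi'(Y)|\le CM_1^{-1}\|\chi(Y)\|$. By the variational characterization of Fisher information [21, Theorem 4.2], $Y$ has an absolutely continuous density $p_*$ with Fisher information at most $C/M_1^2$. Thus $\sqrt{p_*}\in H^1(\mathbb R)$ and $\|(\sqrt{p_*})'\|_{L^2}\le C/M_1$.

Since $M\Lambda\ge n\ge1$, we can choose $\lambda\in(30\Lambda,32\Lambda]$ such that $\lambda M$ is an even integer. Then $\cos(\lambda r)=T(M\sin(r/M))$ for a polynomial $T$ with $|T|\le1$ on $[-M,M]$.

For $0\le j\le2n$, the Fourier transform of $p(r)\cos^4(r/M)\sin^j(r/M)$ vanishes at frequencies beyond $24\Lambda+(2n+4)/M\le30\Lambda$. Evaluating it at $\lambda$, and at $2\lambda$ when $j=0$, gives

$$\mathbb E[Y^jT(Y)]=0\quad(0\le j\le2n),\qquad\mathbb ET(Y)^2=\tfrac12. \tag{16}$$

Also, $|T'(Y)\cos(R/M)|\le\lambda$. The factor $\cos^4(r/M)$ in the density of $R$ then gives $\mathbb ET'(Y)^2\le2\lambda^2$.

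### C. Two Indistinguishable Pairs

For $0\le\varepsilon\le1/2$, define a joint law $P_\varepsilon$ by letting $X$ be uniform on $\{-1,1\}$ and giving $Y_x$ the density

$$p_x=p_*\,(1+x\varepsilon T).$$

The marginal density of $Y$ is $p_*$. By (16), each $p_x$ is a density whose first $2n$ moments do not depend on $\varepsilon$. Under $P_0$, the mutual information is zero. Under $P_\varepsilon$, the inequality $(1+u)\log(1+u)+(1-u)\log(1-u)\ge u^2$ gives

$$I(X;Y)\ge\tfrac12\varepsilon^2\,\mathbb ET(Y)^2=\varepsilon^2/4.$$

It remains to check smoothness. Write $\sqrt{p_x}=\sqrt{p_*}+g_x$, where $g_x=\sqrt{p_*}\,(\sqrt{1+x\varepsilon T}-1)$. The preceding bounds and $1/M_1\le\Lambda$ give

$$\|g_x\|_{L^2}\le\varepsilon,\qquad\|g_x'\|_{L^2}\le C\varepsilon\Lambda.$$

Every $g\in H^1(\mathbb R)$ satisfies $\|g(\cdot+u)-g\|_{L^2}\le\min(2\|g\|_{L^2},|u|\,\|g'\|_{L^2})$. Apply this to $\sqrt{p_*}$ and to $g_x$, and use $\min(1,v)\le v^\beta$ for $v\ge0$. For an absolute constant $C_1\ge2$, we obtain

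$$S_\beta(Y|X)\le C_1\big(M_1^{-2\beta}+\varepsilon^2\Lambda^{2\beta}\big).$$

Take $C_0=2C_1$ and $\varepsilon^2=S/(C_0\Lambda^{2\beta})\le1/4$. Then both $P_0$ and $P_\varepsilon$ belong to $\mathcal C$. Every $\Psi$ takes the same value on the two. Its error on one of them is therefore at least $\varepsilon^2/8=S/(8C_0\Lambda^{2\beta})$. □
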